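# Approximation Schemes for Robust Two-stage Stochastic Linear Optimization with Structured Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the two-stage stochastic linear program with random constraints in which the mean-CVaR of the recourse cost is maximized over all distributions with a bounded mean and a semidefinite bound on the second moment matrix. The problem is NP-hard. We give approximation schemes for two classes of recourse matrices of bounded treewidth.

In the first class, the dual extreme points take boundedly many values on each bag. The covariance of the right-hand side has bounded rank across the edges of the tree and is dominated by a bounded multiple of its block-diagonal parts. For every fixed $\varepsilon>0$, a semidefinite program of polynomial size then lies between the exact problem and the problem whose moment bound is enlarged by $1+\varepsilon$. This class has no fully polynomial scheme unless P = NP.

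In the second class the costs are arbitrary, but reversing the right-hand side changes the recourse cost by at most a bounded factor. The technology matrix is deterministic, and the random factors are uncorrelated and are counted in the treewidth. Here a semidefinite program of quasi-polynomial size has relative error $\varepsilon$.

Both schemes rest on a rounding theorem for the nuclear norm. As an application we obtain a polynomial-time approximation scheme for planar transshipment networks with uncorrelated demands and bounded positive integer costs.

**Keywords:** Stochastic programming, moment ambiguity, conditional value-at-risk, semidefinite programming, treewidth, approximation scheme

**MR(2010) Classification** 90C15, 90C22, 68W25

## 1 Introduction

Consider the robust risk-averse two-stage problem

$$\min_{x\in\mathcal X}\{c^Tx+F_\gamma(x)\},\qquad F_\gamma(x)=\sup_{\mathbb P\in\mathcal D(\gamma)}\big\{\mathbb E[\mathcal Q(x,\zeta)]+\lambda\,\mathrm{CVaR}_\alpha(\mathcal Q(x,\zeta))\big\},\tag{1.1}$$

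where

$$\mathcal Q(x,\zeta)=\min\{q^Ty:\ A(\zeta)x+Dy=b(\zeta),\ y\ge0\}.$$

Here $\mathcal X$ is a nonempty polytope, $\lambda\ge0$, $\alpha\in(0,1)$, and $A$, $b$ are affine in the random vector $\zeta\in\mathbb R^r$. Write $b(\zeta)-A(\zeta)x=h(x)+T(x)\zeta$. We assume throughout that $\mathcal Z=\{z\in\mathbb R^l:D^Tz\le q\}$ is nonempty and bounded, so that

$$\mathcal Q(x,\zeta)=\max_{z\in\mathcal Z}z^T(h(x)+T(x)\zeta).$$

For given $\Sigma\succ0$, $\beta\ge0$ and $\gamma>0$, the distribution family is

$$\mathcal D(\gamma)=\{\mathbb P:\ |\mathbb E\zeta_i|\le\beta_i\ (i=1,\dots,r),\ \ \mathbb E[\zeta\zeta^T]\preceq\gamma\Sigma\}.$$

This is the model of Ling, Sun, Xiu and Yang (2017) [17] with nominal mean zero, the form used in their applications with random constraints. It builds on Bertsimas, Doan, Natarajan and Teo (2010) [4] and Delage and Ye (2010) [11].

Ling et al. ask whether (1.1) can be written as a semidefinite program (SDP) and solved in polynomial time. They show that its separation problem is NP-hard. They also give an exact SDP with two matrix inequalities for each extreme point of $\mathcal Z$. That SDP has exponential size already for simple recourse and for networks as thin as a cycle.

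Later work has followed two routes. One changes the moment information. Padmanabhan, Natarajan and Murthy (2021) [20] obtain compact exact SDPs, for instance in appointment scheduling, when only nonoverlapping blocks of the covariance matrix are specified. Burer, Natarajan and Willemsen (2026) [9] use entrywise bounds. The other route keeps the full matrix and relaxes the problem, through completely positive programming (Natarajan, Teo and Zheng, 2011 [18]) or decision rules (Hanasusanto, Kuhn, Wallace and Zymler, 2015 [15]). Related hierarchies for Wasserstein balls appear in [14, 21]. We know of no result showing that a relaxation of polynomial size reaches every prescribed accuracy for (1.1) on a general class of coupled recourse problems.

Sparsity of $D$ does not help in the usual way. The multiplier of the second moment constraint is a dense matrix, and it couples all the dual variables. Even when $\mathcal Z$ is a cube and $T=I$, the separation problem contains Max-Cut. Dynamic programming and chordal decomposition therefore cannot be applied to it.

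In this paper we show that (1.1) can be approximated without solving its separation problem.

- **Polynomial size (Theorem 3.2).** Suppose that $D$ has a tree decomposition on whose bags the dual extreme points take at most $S$ values. Suppose also that the covariance of the right-hand side has rank at most $k$ across each tree edge and is at most $\rho$ times its block-diagonal parts. Then a level $t$ of Lasserre's hierarchy, depending only on $S,k,\rho,\varepsilon$, gives a bound $F^t_\gamma$ with
$$F_\gamma(x)\le F^t_\gamma(x)\le F_{(1+\varepsilon)\gamma}(x)\qquad\text{for all }x\in\mathcal X.$$
The level is independent of the dimensions, of $\lambda$ and $\alpha$, and of the sizes of the means and variances.
- **Arbitrary costs (Theorem 3.3).** Suppose that $A$ is deterministic, $\Sigma$ is diagonal, $[D\ \ T]$ has bounded treewidth, and $-\mathcal Z\subseteq\kappa\mathcal Z$ for a bounded $\kappa$. Then an SDP of quasi-polynomial size has relative error $\varepsilon$.
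- **Hardness (Theorem 3.4).** The first class has no fully polynomial scheme unless P = NP, even for a risk-neutral decision maker and uncorrelated factors.

The worst-case value is a linear term plus the nuclear norm of a random vector, a formula that goes back to Olkin and Pukelsheim (1982) [19]. The main step, Theorem 2.4, turns a solution of Lasserre's relaxation [16] into a genuine distribution with almost the same nuclear norm. It does so by matching ranges of singular values with scales of the tree. Several tools are borrowed: gluing local distributions along a tree, as in Chlamtáč, Krauthgamer and Raghavendra (2010) [10]; the tree clustering of Frederickson (1985) [12]; and the shifting argument of Baker (1994) [3]. The discretization in Section 3.3 is in the spirit of Arora (1998) [1] and Bienstock and Muñoz (2018) [5].

Section 2 proves the rounding theorem, and Section 3 derives the three results above. Section 4 treats two network problems.

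**Notations.** The Euclidean, operator, Frobenius and nuclear norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\langle A,B\rangle=\mathrm{tr}(AB^T)$. The orthogonal projector onto a subspace $W$ is $\Pi_W$, and $\mathbf 1$ is the all-one vector. In statements about running time the data are rational.

## 2 Rounding local distributions on a tree

### 2.1 Local systems

Let $\mathcal T$ be a tree with $N\ge2$ nodes and maximum degree at most 3. Every node has at most $S$ states, and every edge has a list of compatible pairs of states. A *configuration* $\omega=(\omega_v)$ is a choice of states that is compatible on all edges.

A *local system of order $t$* is a family $p=(p_U)$ of probability distributions on the states of the node sets $U$ with $|U|\le2t$, such that:

- $p_U$ is the marginal of $p_{U'}$ whenever $U\subseteq U'$;
- $p_{\{u,v\}}$ is supported on compatible pairs for every edge $uv$;
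- $M_t(p)\succeq0$, where $M_t(p)$ is indexed by the events $\{\omega_U=a\}$ with $|U|\le t$, and its entries are the probabilities of their pairwise intersections.

Writing $M_t(p)$ as a Gram matrix gives a Euclidean space $\mathcal H$. Every real function of at most $t$ node states is a vector of $\mathcal H$. The inner product of two such vectors is the expectation of the product of the functions. A sum of such functions with values in $\mathbb R^r$ is thus a matrix whose $r$ rows lie in $\mathcal H$.

For a genuine distribution $\nu$ on configurations we use $L^2(\nu)$ in the same way. There

$$\|\varphi\|_*=\max\{\mathbb E[\eta^T\varphi]:\ \mathbb E[\eta\eta^T]\preceq I\}.$$

Let each node carry a subspace $H_v\subseteq\mathbb R^r$, and put $H_Y=\sum_{v\in Y}H_v$. We assume, for some $k\ge0$ and $\rho\ge1$, that

$$\dim\Pi_{H_Y}H_{Y^c}\le k\quad\text{whenever a single edge joins }Y\text{ to }Y^c,\tag{2.1}$$

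$$\Big|\sum_iu_i\Big|^2\le\rho\sum_i|u_i|^2\quad\text{whenever }u_i\in H_{Y_i}\text{ for disjoint subtrees }Y_i.\tag{2.2}$$

Fix a local system $p$ of order $t\ge5$. Let $f_v(\omega_v)\in H_v$ have mean zero under $p_v$, and put $\varphi=\sum_vf_v$. Denote by $\Phi$ the nuclear norm of $\varphi$ in $\mathcal H$. Denote by $\Phi^*$ its largest nuclear norm over genuine distributions with node marginals $p_v$; such distributions exist by Lemma 2.1 below. Our aim is to show that $\Phi^*$ is nearly as large as $\Phi$.

### 2.2 A hierarchy of clusters

We merge subtrees, called *clusters*, starting from the single nodes. Every cluster $Y$ will have at most three outgoing edges. Let $\partial Y$ be the set of nodes of $Y$ on these edges.

For a single node put $I(\{v\})=\{v\}$, $\psi_{\{v\}}=f_v$ and $\Delta_{\{v\}}=0$. When adjacent clusters $Y_1,Y_2$ are merged into their *parent* $Y$, put

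$$I(Y)=\partial Y_1\cup\partial Y_2,\qquad \psi_Y=\mathbb E_p[\psi_{Y_1}+\psi_{Y_2}\mid\omega_{\partial Y}],\qquad\Delta_Y=\psi_{Y_1}+\psi_{Y_2}-\psi_Y.$$

We set $\psi_Y=0$ on boundary states of probability zero. Then $|I(Y)|\le5$, and $\Delta_Y$ is a function of $\omega_{I(Y)}$ with conditional mean zero given $\omega_{\partial Y}$. Its values lie in a subspace of $H_Y$ of dimension at most $2S^3$. The root cluster has $\psi=0$, so the sum telescopes:

$$\varphi=\sum_Y\Delta_Y.\tag{2.3}$$

The merges are made in rounds. Suppose a round starts with $n\ge2$ clusters. We *hold* the $\lfloor n/12\rfloor$ clusters with the largest $\|\Delta_Y\|_F$. Among the others we merge at least $n/12$ disjoint adjacent pairs.

To see that this is possible, contract the clusters. The resulting tree has at most $n/2-1$ nodes of degree 3. So at least $n/2$ of its edges have an end of degree at most 2, and merging along such an edge leaves at most three outgoing edges. The held clusters meet at most $n/4$ edges. The remaining $n/4$ or more contain a matching of size at least $n/12$, because the tree is 3-edge-colourable.

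The number of clusters therefore falls by a factor of at least $12/11$ in each round, and we name each round by its $n$. For a round $n\ge12$, let $\theta_n$ be the smallest $\|\Delta_Y\|_F$ among its held clusters.

The *index* $n(Y)$ of a cluster is the round in which it is merged into its parent. The root has index 1. Indices grow by a factor of at least $12/11$ from parent to child, and at most $2a$ clusters have index at most $a$.

Now partition the clusters into *blocks*, each connected in the hierarchy. A block $X$ has a largest cluster $Y_X$, and it involves the nodes $I(X)=\bigcup_{Y\in X}I(Y)$.

**Lemma 2.1** *Suppose $|I(X)|\le t$ for every block. Then there is a genuine distribution $\nu$, which we call glued, with marginal $p_{I(X)}$ on every $I(X)$. Under $\nu$, functions of $\omega_{I(X)}$ with conditional mean zero given $\omega_{\partial Y_X}$ are uncorrelated for different blocks $X$.*

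**Proof.** Process the blocks with parents first. When $X$ is reached, the nodes of $Y_X$ already sampled are exactly those of $\partial Y_X$. By induction they have law $p_{\partial Y_X}$. Sample the rest of $I(X)$ from $p_{I(X)}$ conditioned on them, using fresh randomness. The functions in the statement are then martingale differences. Both ends of every tree edge lie in some $I(Y)$, so the outcome is a configuration. $\square$

For $a\ge12$ define the tail $\tau_a=\sum_{n(Y)>a}\Delta_Y$. Sums over $n$ below run over rounds.

**Lemma 2.2** *Both in $\mathcal H$ and under every glued distribution,*

$$\|\tau_a\|_F\le\sqrt\rho\sum_{n>a}\sqrt n\,\theta_n.\tag{2.4}$$

*Moreover,*

$$\sum_{n\ge12}n\theta_n\le1152\,\rho S^{3/2}\,\Phi^*.\tag{2.5}$$

**Proof.** The clusters of index $n$ are disjoint, number at most $n$, and were not held in round $n$. Hence each has $\|\Delta_Y\|_F\le\theta_n$, in $\mathcal H$ and under any glued distribution. Applying (2.2) column by column bounds the Frobenius norm of their sum by $\sqrt{\rho n}\,\theta_n$. This gives (2.4).

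For (2.5), let $\nu_0$ be the glued distribution in which each cluster is its own block. Under $\nu_0$ we have $\mathbb E[\varphi\varphi^T]=\sum_Y\mathbb E[\Delta_Y\Delta_Y^T]$.

Round $n$ holds $j\ge n/24$ disjoint clusters $Y_1,\dots,Y_j$. By the dimension bound on $\Delta_{Y_i}$, there are unit vectors $u_i\in H_{Y_i}$ with

$$\mathbb E[\Delta_{Y_i}\Delta_{Y_i}^T]\succeq\frac{\theta_n^2}{2S^3}\,u_iu_i^T.$$

The matrix $\sum_iu_iu_i^T$ has trace $j$, rank at most $j$, and norm at most $\rho$ by (2.2). So at least $j/(2\rho)$ of its eigenvalues are at least $1/2$. Thus, under $\nu_0$, at least $n/(48\rho)$ singular values of $\varphi$ are at least $\theta_n/(2S^{3/2})$. Since the rounds decrease geometrically,

$$\sum_nn\theta_n\le12\int_0^\infty\max\{n:\theta_n>s\}\,ds\le12\cdot48\rho\cdot2S^{3/2}\,\Phi^*,$$

where an empty maximum is zero. $\square$

### 2.3 Orthogonal subspaces for the blocks

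For a cluster $Y$ define

$$V_Y=\Pi_{H_Y}H_{Y^c}+\mathrm{span}\{\text{values of }\psi_Y\},\qquad E_Y=H_Y\cap V_Y^\perp.$$

The set $Y^c$ has at most three components, each cut off by a single edge. So (2.1) gives $\dim V_Y\le3k+S^3$. For the root, $V_Y=\{0\}$.

**Lemma 2.3** *For any partition into blocks there are mutually orthogonal subspaces $W_X\subseteq\mathbb R^r$ with the following properties.*

*(i) The values of $\Delta_Y$ are orthogonal to $W_X$ unless $Y\subseteq Y_X$.*

*(ii) For $Y\in X$, the values of $\Delta_Y$ lie in $V_{Y_X}\oplus W_X$.*

**Proof.** A vector $u\in E_Y$ is orthogonal to $H_{Y^c}$ and to the values of $\psi_Y$. If $Y'$ is disjoint from $Y$, then $u$ is orthogonal to $H_{Y'}$, and hence to $\psi_{Y'}$, $\Delta_{Y'}$ and $E_{Y'}$.

If $Y'$ strictly contains $Y$, then $\psi_{Y'}$ and $\Delta_{Y'}$ take values in the span of the values of $\psi$ at the two children of $Y'$. Induction up the hierarchy shows that $u$ is orthogonal to $\psi_{Y'}$ and $\Delta_{Y'}$, and that $u\in E_{Y'}$.

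So the spaces $E_Y$ are nested along the hierarchy and orthogonal for disjoint clusters. Also, $\Delta_{Y'}$ is orthogonal to $E_Y$ unless $Y'\subseteq Y$. Let $W_X$ be the orthogonal complement in $E_{Y_X}$ of the spaces $E_{Y_{X'}}$, where $X'$ runs over the child blocks of $X$. All the claims follow. $\square$

### 2.4 The rounding theorem

**Theorem 2.4** *Assume (2.1) and (2.2), and let $\delta\in(0,1)$. There is an order $t=((S+k+\rho)/\delta)^{O(1/\delta)}$, depending only on these four parameters, such that $\Phi^*\ge(1-\delta)\Phi$ for every local system of order $t$.*

**Proof.** Put

$$L=\lceil4/\delta\rceil,\qquad B=\big\lceil\max\{12k+8S^3,\ 10^8(\rho S)^3\delta^{-2}\}\big\rceil,\qquad t=10B^{16L}.$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\varphi$ in $\mathcal H$.

*Choice of the blocks.* For $\ell\in\{0,\dots,L-1\}$ put $a_0=0$ and $a_j=B^{jL+\ell}$ for $j\ge1$. Each $i$ lies in $(B^{e-1},B^{e+1}]$ for at most two integers $e$. Hence we can fix $\ell$ so that

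$$\sum_{j\ge0}\ \sum_{Ba_j<i\le a_{j+1}/B}\sigma_i\ge(1-2/L)\,\Phi.\tag{2.6}$$

*Band $j$* consists of the clusters with $a_j<n(Y)\le a_{j+1}$. The blocks are the connected components of the bands. Indices within a band differ by a factor of at most $B^{2L}$, and $(12/11)^8>2$. So a block has fewer than $2B^{16L}$ clusters, and $|I(X)|\le t$. Let $\nu$ be the glued distribution, and put $\Delta_X=\sum_{Y\in X}\Delta_Y$.

*A test matrix for each band.* Let $\mathcal Y_j$ be the set of children of clusters of index at most $a_j$. It has at most $4a_j$ members. For $j\ge1$ it contains $Y_X$ for every block $X$ of band $j$. Band 0 is a single block, whose largest cluster is the root.

Let $P_j$ project $\mathbb R^r$ onto the orthogonal complement of all $V_Y$ with $Y\in\mathcal Y_j$. Let $R_j$ project $\mathcal H$ onto the orthogonal complement of all functions of $\omega_{\partial Y}$ with $Y\in\mathcal Y_j$. Then

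$$\mathrm{rank}(\varphi-P_j\varphi R_j)\le4a_j(3k+2S^3)\le Ba_j.$$

So the $i$-th singular value of $P_j\varphi R_j$ is at least $\sigma_{i+Ba_j}$. Let $\xi_j$ be the partial isometry formed by the singular vectors of its $a_{j+1}/B$ largest singular values, omitting any that are zero. Then

$$\xi_j=P_j\xi_jR_j,\qquad\|\xi_j\|_F^2\le\frac{a_{j+1}}B,\qquad\langle\xi_j,\varphi\rangle\ge\sum_{Ba_j<i\le a_{j+1}/B}\sigma_i.\tag{2.7}$$

If $n(Y)\le a_j$, the values of $\Delta_Y$ are annihilated by $P_j$. By (2.3),

$$\langle\xi_j,\varphi\rangle=\sum_{X\text{ in band }j}\langle\xi_j,\Delta_X\rangle+\langle\xi_j,\tau_{a_{j+1}}\rangle.\tag{2.8}$$

*Localization.* For a block $X$ of band $j$, let $J_X$ project $\mathcal H$ onto the functions of $\omega_{I(X)}$, and put

$$\eta_X=\Pi_{W_X}\,\xi_j\,J_X.$$

This is a genuine function of $\omega_{I(X)}$, and $\mathbb E[\eta_X\eta_X^T]\preceq\Pi_{W_X}$. It has conditional mean zero given $\omega_{\partial Y_X}$. For $j\ge1$ this follows from $\xi_j=\xi_jR_j$, and for $j=0$ from the fact that $\varphi$ has mean zero. The columns of $\xi_j$ are orthogonal to $V_{Y_X}$, so Lemma 2.3(ii) gives

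$$\mathbb E[\eta_X^T\Delta_X]=\langle\xi_j,\Delta_X\rangle.\tag{2.9}$$

Let $\eta_j$ be the sum of the $\eta_X$ in band $j$, and let $\eta=\sum_j\eta_j$. By Lemma 2.1 and the orthogonality of the $W_X$,

$$\mathbb E_\nu[\eta\eta^T]\preceq I,\qquad\mathbb E_\nu|\eta_j|^2\le\|\xi_j\|_F^2.$$

*Comparison.* A cluster $Y\subseteq Y_X$ with $n(Y)\le a_{j+1}$ belongs to $X$. So Lemma 2.3(i) gives $\eta_X^T(\varphi-\tau_{a_{j+1}})=\eta_X^T\Delta_X$ pointwise. With (2.8) and (2.9),

$$\mathbb E_\nu[\eta_j^T\varphi]=\langle\xi_j,\varphi\rangle-\langle\xi_j,\tau_{a_{j+1}}\rangle+\mathbb E_\nu[\eta_j^T\tau_{a_{j+1}}].$$

By Cauchy–Schwarz, (2.7) and Lemma 2.2, the absolute values of the last two terms, summed over $j$, are at most

$$2\sqrt{\frac\rho B}\sum_n\sqrt n\,\theta_n\sum_{j:\,a_{j+1}<n}\sqrt{a_{j+1}}\ \le\ 4\sqrt{\frac\rho B}\sum_{n\ge12}n\theta_n\ \le\ \frac\delta2\,\Phi^*.$$

Now (2.6) and (2.7) give

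$$\Phi^*\ge\mathbb E_\nu[\eta^T\varphi]\ge(1-\delta/2)\,\Phi-(\delta/2)\,\Phi^*,$$

and hence $\Phi^*\ge(1-\delta)\Phi$. $\square$

## 3 Uncertainty in constraints with tree structure

### 3.1 The semidefinite program

Suppose that the recourse function has a *tree representation*

$$\mathcal Q(x,\zeta)=\max_\omega\Big(\sum_vg_v(\omega_v)\Big)^T(h(x)+T(x)\zeta),\tag{3.1}$$

where $\omega$ ranges over the configurations of a tree as in Section 2. The dual representation of CVaR reads

$$\mathbb E[\mathcal Q]+\lambda\,\mathrm{CVaR}_\alpha(\mathcal Q)=\max_\chi\ \mathbb E\Big[\Big(1+\frac{\lambda\chi}{1-\alpha}\Big)\mathcal Q\Big].\tag{3.2}$$

The maximum is over $\{0,1\}$-valued $\chi$ with mean $1-\alpha$, coupled with $\zeta$ in any way. Append $\chi$ to the state of every node, and require neighbours to agree on it. Put $\hat g_v=(1+\lambda\chi/(1-\alpha))\,g_v$.

Introduce vectors $\mu$ and $y_{v,a}$ in $\mathbb R^r$. They stand for $\mathbb E\zeta$ and $\mathbb E[\zeta\,1\{\omega_v=a\}]$. Arrange them as the columns of a matrix $\Xi$, indexed like $M_1(p)$, and define

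$$\begin{aligned}F^t_\gamma(x)=\max_{p,\,\Xi}\quad&\sum_{v,a}\hat g_v(a)^T\big(p_v(a)\,h(x)+T(x)\,y_{v,a}\big)\\ \text{s.t.}\quad&p\text{ is a local system of order }t,\qquad\mathbb E_p\chi=1-\alpha,\\&|\mu_i|\le\beta_i\ \ (i=1,\dots,r),\qquad\begin{bmatrix}M_1(p)&\Xi^T\\ \Xi&\gamma\Sigma\end{bmatrix}\succeq0.\end{aligned}\tag{3.3}$$

The feasible set is compact, convex and independent of $x$, and the objective is affine in $x$. We may therefore exchange $\min_x$ with the maximum and dualize the linear program in $x$. This turns $\min_{x\in\mathcal X}\{c^Tx+F^t_\gamma(x)\}$ into a single SDP. Its size is $(NS)^{O(t)}$ times a polynomial in the dimensions.

**Proposition 3.1** *Assume (3.1) with at most $S$ states per node. Assume that for every $x\in\mathcal X$ the spaces $\Sigma^{1/2}T(x)^T\mathrm{span}_a\{g_v(a)\}$ satisfy (2.1) and (2.2). For $\varepsilon\in(0,1)$ and a suitable $t=((S+k+\rho)/\varepsilon)^{O(1/\varepsilon)}$,*

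$$F_\gamma(x)\le F^t_\gamma(x)\le F_{(1+\varepsilon)\gamma}(x)\qquad\text{for all }x\in\mathcal X.\tag{3.4}$$

*If $\mathcal Q\ge0$, then also $F^t_\gamma(x)\le(1+\varepsilon)F_\gamma(x)$.*

**Proof.** Given $\mathbb P\in\mathcal D(\gamma)$, choose $\omega$ and $\chi$ attaining the maxima in (3.1) and (3.2). Their joint moments with $\zeta$ are feasible in (3.3). This proves the first inequality.

Conversely, let $(p,\Xi)$ be feasible. By the Schur complement there is a matrix $\xi$, with rows in $\mathcal H$, such that $\xi\xi^T\preceq\gamma\Sigma$ and whose inner products with the indicator functions are the columns of $\Xi$. In particular $\mu\mu^T\preceq\gamma\Sigma$. Put $\delta=\varepsilon/5$ and $\Gamma=\gamma\Sigma-(1-\delta)\mu\mu^T$. Then

$$\delta\gamma\Sigma\preceq\Gamma\preceq\gamma\Sigma,\qquad(\xi-\mu)(\xi-\mu)^T\preceq\Gamma.$$

Let $f_v=\Gamma^{1/2}T(x)^T(\hat g_v-\mathbb E_p\hat g_v)$ and $\bar g=\sum_v\mathbb E_p\hat g_v$. The objective value equals

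$$\bar g^T(h(x)+T(x)\mu)+\langle\Gamma^{-1/2}(\xi-\mu),\varphi\rangle\ \le\ \bar g^T(h(x)+T(x)\mu)+\Phi.\tag{3.5}$$

The dimension in (2.1) is the rank of a block of a Gram matrix. So replacing $\Sigma$ by $\Gamma$ preserves (2.1) and (2.2), with parameters $k+1$ and $\rho/\delta$. Theorem 2.4, with $2S$ states, gives a genuine distribution with the node marginals of $p$ and a random vector $\eta$ such that

$$\mathbb E\eta=0,\qquad\mathbb E[\eta\eta^T]\preceq I,\qquad\mathbb E[\eta^T\varphi]\ge(1-\delta)\Phi.$$

Take $\zeta=\mu+(1-\delta)^{-1}\Gamma^{1/2}\eta$. It has mean $\mu$, and

$$\mathbb E[\zeta\zeta^T]\preceq\frac{\Gamma+\mu\mu^T}{(1-\delta)^2}\preceq\frac{1+\delta}{(1-\delta)^2}\,\gamma\Sigma\preceq(1+\varepsilon)\gamma\Sigma.$$

By (3.1) and (3.2), its mean-CVaR cost is at least $\mathbb E[(\sum_v\hat g_v)^T(h(x)+T(x)\zeta)]$. This is at least the right side of (3.5), which proves (3.4).

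Finally, mix any $\mathbb P\in\mathcal D((1+\varepsilon)\gamma)$ with the point mass at 0 in the ratio $1:\varepsilon$. The mixture lies in $\mathcal D(\gamma)$. Mean-CVaR is concave in the distribution, so $\mathcal Q\ge0$ implies $F_{(1+\varepsilon)\gamma}\le(1+\varepsilon)F_\gamma$. $\square$

For fixed $t$ the SDP can be solved in polynomial bit complexity, as follows. Let $p^\circ$ come from the uniform distribution on the original configurations, with $\chi$ drawn independently. Restrict $p$ to the affine hull of the local systems of single configurations. Restrict the rows of $\Xi$ to the range of $M_1(p^\circ)$.

Genuine moments satisfy both restrictions, so Proposition 3.1 remains true. The restrictions are determined by the marginals of this distribution on at most $4t$ nodes, which dynamic programming on $\mathcal T$ computes.

After the restrictions, every scalar inequality that is tight at $(p^\circ,0)$ is identically tight (we treat $\beta_i=0$ as an equation). Every kernel vector of a matrix inequality at $(p^\circ,0)$ is a kernel vector throughout. So $(p^\circ,0)$ is the centre of a relative ball of radius $2^{-\mathrm{poly}}$ in the feasible set. The ellipsoid method [13] then evaluates the convex function $F^t_\gamma$, and minimizes $c^Tx+F^t_\gamma(x)$, to additive accuracy $2^{-s}$ in time polynomial in the input length and $s$.

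### 3.2 Finitely many local dual values

**Assumption 1** We are given a tree $\mathcal T$ as in Section 2, with a *bag* $\mathcal B_v$ of rows of $D$ at each node. Every row lies in a nonempty connected family of bags, and the support of every column of $D$ lies in a bag. For each $v$ we are given a list of at most $S$ vectors that contains the restriction to $\mathcal B_v$ of every extreme point of $\mathcal Z$.

Assign each row to one node whose bag contains it. Let $G(x)=T(x)\Sigma T(x)^T$ be the nominal covariance of the right-hand side.

**Assumption 2** For every $x\in\mathcal X$:

(a) for each edge of $\mathcal T$, the block of $G(x)$ between the rows assigned to its two sides has rank at most $k$;

(b) for each partition of $\mathcal T$ into subtrees, $G(x)$ is at most $\rho$ times its corresponding block-diagonal part, in the semidefinite order.

If rows assigned to different nodes are uncorrelated, then $k=0$ and $\rho=1$. Condition (b) also holds whenever the correlation matrix of $G(x)$ has condition number at most $\rho$.

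As states of $v$, take the listed vectors that satisfy the constraints of $\mathcal Z$ supported in $\mathcal B_v$. Two states are compatible if they agree on their common rows. Every configuration then defines a point of $\mathcal Z$, and every extreme point occurs. Let $g_v$ keep the coordinates assigned to $v$ and set the others to zero. This gives (3.1), and Assumption 2 gives (2.1) and (2.2). We have proved the following result.

**Theorem 3.2** *Fix $S,k,\rho$ and $\varepsilon\in(0,1)$. Under Assumptions 1 and 2, the problem $\min_{x\in\mathcal X}\{c^Tx+F^t_\gamma(x)\}$, with $t=((S+k+\rho)/\varepsilon)^{O(1/\varepsilon)}$, is an SDP of polynomial size that satisfies (3.4). It can be solved to additive accuracy $2^{-s}$ in time polynomial in the input length and $s$. If $\mathcal Q\ge0$ and $c^Tx\ge0$ on $\mathcal X$, then each of its minimizers is within a factor $1+\varepsilon$ of optimal for (1.1).*

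### 3.3 Arbitrary costs

We now drop the lists of Assumption 1 and allow factors that are common to all rows. The *incidence graph* of a matrix is the bipartite graph on its rows and columns, with an edge for each nonzero entry.

**Theorem 3.3** *Suppose that $A$ is deterministic and $\Sigma$ is diagonal. Suppose that the incidence graph of $[D\ \ T]$ has $n$ vertices and treewidth at most $w$, and that $-\mathcal Z\subseteq\kappa\mathcal Z$ for some $\kappa\ge1$. For every $\varepsilon\in(0,1)$ there is an SDP of the form (3.3), of size*

$$\exp\big((\kappa w\log n/\varepsilon)^{O(w/\varepsilon)}\big),$$

*whose value lies between $(1-\varepsilon)F_\gamma(x)$ and $(1+\varepsilon)F_\gamma(x)$ for every $x\in\mathcal X$. For fixed $w,\kappa,\varepsilon$ it can be constructed in quasi-polynomial time.*

The condition on $\kappa$ says that reversing the sign of the right-hand side multiplies the recourse cost by at most $\kappa$. It implies $0\in\mathcal Z$, and hence $\mathcal Q\ge0$.

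**Proof.** *Partial sums.* By [7], the incidence graph has a rooted binary tree decomposition with $O(n)$ nodes, depth $d=O(\log n)$ and width at most $3w+2$. Assign each nonzero entry to a bag containing its row and its column.

For a column $j$ in the bag of $v$, introduce a variable $s_{v,j}$. It equals the part of the inner product of that column with $z$ formed by entries assigned to the subtree of $v$. Let $\mathcal B_v$ consist of the $z_i$ in the bag of $v$, together with the new variables of $v$ and of its children. Then $|\mathcal B_v|\le w'=9w+9$.

The recursive equations for the $s_{v,j}$ each lie in one $\mathcal B_v$, and so do the constraints $D^Tz\le q$. In the objective, each $\zeta_i$ now multiplies a single variable of its own. The enlarged polytope is a linear image of $\mathcal Z$. We keep the name $\mathcal Z$ for it, and we still have $-\mathcal Z\subseteq\kappa\mathcal Z$.

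*Nets and extensions.* Put $K=\mathcal Z\cap(-\mathcal Z)$, so that $\mathcal Z\subseteq\kappa K$. Measure a vector indexed by a subset of the variables in the norm whose unit ball is the projection of $K$. Let $C_v$ be the projection of $\mathcal Z$ onto $\mathcal B_v$. All constraints are local, so for $\tau>0$,

$$z\in\tau\mathcal Z\iff z|_{\mathcal B_v}\in\tau C_v\ \text{ for every }v.\tag{3.6}$$

A symmetric polytope contains a basis of its span in which all its points have coordinates in $[-2,2]$. Such a basis is found with polynomially many linear optimizations [2]. We use this fact twice.

First, put $\delta=\varepsilon/(15w'd)$. Take such a basis for the projection of $K$ onto $\mathcal B_v$, and a grid of mesh $\delta/w'$ in its coordinates. Choose one point of $C_v$ in each cell that meets $C_v$. This gives a $\delta$-net of $C_v$ with $(\kappa w'/\delta)^{O(w')}$ points.

Second, let $U_v$ be the intersection of $\mathcal B_v$ with the bag of the parent of $v$. Take such a basis for the projection of $K$ onto $U_v$, and lift its elements to $K$. This defines a linear map $\Lambda_v$ of norm at most $2w'$ that extends vectors on $U_v$ to all the variables.

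*A tree representation.* A state of $v$ consists of a net point $o_v$ and a net point $o_{v'}$ of its parent $v'$. We require that $e_v=(o_{v'}-o_v)|_{U_v}$ have norm at most $2\delta$. Neighbouring states must agree on the net point they share. At the root only $o_v$ is chosen, $U_v$ is empty and $e_v=0$.

Let $\mathcal J_v$ be the set of variables whose highest bag lies in the subtree of $v$. Define

$$g_v=o_v|_{\mathcal B_v\setminus U_v}+(\Lambda_ve_v)|_{\mathcal J_v},\qquad z(\omega)=\sum_vg_v,$$

where missing coordinates are zero. For every node $u$,

$$z(\omega)|_{\mathcal B_u}=o_u+\sum_{v\text{ on the path from the root to }u}(\Lambda_ve_v)|_{\mathcal B_u}.\tag{3.7}$$

Indeed, let a variable $i\in\mathcal B_u$ have highest bag $v_0$. The terms with $v$ at or above $v_0$ are those in the definition of $z(\omega)_i$. For $v$ below $v_0$ we have $i\in U_v$, and these terms telescope to $(o_{v_0}-o_u)_i$.

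The sum in (3.7) has norm at most $4w'd\delta$. By (3.6), $z(\omega)\in(1+\varepsilon/3)\mathcal Z$. Conversely, given $z\in\mathcal Z$, the nearest net points form a configuration. For it, (3.6) and (3.7) give $z-z(\omega)\in(\varepsilon/3)\mathcal Z$. So the function $\mathcal Q'$ defined by (3.1) satisfies

$$(1-\varepsilon/3)\,\mathcal Q\le\mathcal Q'\le(1+\varepsilon/3)\,\mathcal Q.$$

*Parameters.* There are $S=(\kappa wd/\varepsilon)^{O(w)}$ states per node. The vector $g_v$ is supported on $\mathcal J_v$, and these sets are disjoint for incomparable nodes. Each variable lies in at most $d+1$ of them. Since $\Sigma$ is diagonal and each factor multiplies its own variable, (2.2) holds with $\rho=d+1$.

Outside the subtree of $v$, only the ancestors of $v$ have supports that meet $\mathcal J_v$. So (2.1) holds with $k=dS$. Apply Proposition 3.1 to $\mathcal Q'\ge0$ with accuracy $\varepsilon/3$. The order is $t=(\kappa wd/\varepsilon)^{O(w/\varepsilon)}$, which gives the stated size. $\square$

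### 3.4 Hardness

The dependence on $\varepsilon$ in Theorem 3.2 cannot be made polynomial.

**Theorem 3.4** *There is a constant $S$ with the following property. Unless P = NP, no algorithm computes $F_1$ to relative accuracy $\varepsilon$, in time polynomial in the input length and $1/\varepsilon$, on all instances satisfying Assumptions 1 and 2 with $k=0$ and $\rho=1$. This holds even when $\lambda=0$, $\beta=0$, $\Sigma=I$, $\mathcal Q\ge0$ and there are no first-stage variables.*

**Proof.** It is NP-hard to decide whether a 3-regular graph has a bisection with at most $b$ edges [8]. Take such a graph with $N\ge22$ vertices and Laplacian $\mathcal L$, and let $b\le3N/2$. Label its edges $1,\dots,3N/2$, and put

$$\tau=N^{-4},\qquad W=I-\frac{\mathbf 1\mathbf 1^T}{2N}-\tau\mathcal L,\qquad w=\frac1{2N}-\tau,\qquad\theta=N-4\tau(b+1).$$

Then $I/2\preceq W\preceq I$, and the diagonal entries of $W$ are equal. Let $e_i$ denote the unit vectors. Define $\mathcal Q(\zeta)=\max(c+v^T\zeta)$ over the following pairs $(c,v)$:

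1. $v\in\{0,\pm\mathbf 1,\pm Ne_1,\dots,\pm Ne_N\}$, with $c=-v^TWv/2$;
2. $v=se_i-s'e_j$, where $i\ne j$ and $s,s'$ are labels of edges at $i,j$ respectively, with $c=-(W_{11}+w)(s^2+s'^2)/2$;
3. $v\in\{\pm1\}^N$, with $c=-\theta/2$.

These pairs correspond to the source-sink paths of a layered digraph with $O(1)$ arcs per layer. A node records the type of pair, the sign in the case $\pm\mathbf 1$, and which nonzero entries have been placed. An arc of layer $i$ fixes $v_i$ and contributes a term to $c$.

Let $\mathcal Z$ be the unit flow polytope of this digraph. Its extreme points are 0/1 vectors, consecutive layers form the bags, and $\zeta_i$ enters only layer $i$. So the instance lies in the stated class.

Call $c+v^TWv/2$ the *excess* of a pair. It is zero for type 1. For type 2 it is zero if $s=s'$. Otherwise it is at most $-w(s-s')^2/2+\tau ss'\le0$. For type 3 it equals

$$2\tau\big(b+1-\mathrm{cut}(v)\big)-\frac{(\mathbf 1^Tv)^2}{4N}.$$

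Suppose there is no bisection with at most $b$ edges. Then no excess is positive, so $\mathcal Q(\zeta)\le\zeta^TW^{-1}\zeta/2$. Hence $F_1\le\mathrm{tr}(W^{-1})/2\le N$.

Suppose instead that $v^*$ is such a bisection. Its excess is at least $2\tau$. Choose $v$ at random as follows, always with a uniform sign:

- $\pm Ne_i$ with probability $N^{-2}$, for each $i$;
- $\pm\mathbf 1$ with probability $3/N$;
- $\pm s(e_i-e_j)$ with probability $2\tau/s^2$, for each edge $ij$ with label $s$;
- $0$ otherwise.

All these pairs have excess zero. Their second moment matrix is $C=I+3\cdot\mathbf 1\mathbf 1^T/N+2\tau\mathcal L$. Diagonalizing $\mathcal L$, whose norm is at most 6, gives $\|WCW-I\|\le108\tau^2$.

With probability $\delta=\tau/(4N^3)$, replace the draw by $\pm v^*$. Write $W\,\mathbb E[vv^T]\,W=I+\Theta$. Then $\|\Theta\|\le108\tau^2+\delta N\le2\delta N$.

The vector $\zeta=(I-\Theta/2)Wv$ has mean zero and covariance $I-\frac34\Theta^2+\frac14\Theta^3\preceq I$. Therefore

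$$F_1\ge\mathbb E[c+v^T\zeta]\ge2\tau\delta+\tfrac12\mathrm{tr}\big(W^{-1}(I-\Theta^2)\big)\ge\tfrac12\mathrm{tr}(W^{-1})+\tau\delta.$$

The two cases are separated by a relative gap of at least $N^{-12}/4$. $\square$

## 4 Applications

### 4.1 Production-transportation problem with random demands

#### 4.1.1 Problem formulation

In the first stage, a quantity $x_v$ is produced at each node $v$ of a network. The demands $d_v+\zeta_v$ are then observed. Goods are shipped along each arc $(u,v)$ at unit cost $q_{uv}\ge0$. The remaining shortage or surplus at $v$ costs $q_v^+\ge0$ or $q_v^-\ge0$ per unit. Thus

$$\mathcal Q(x,\zeta)=\max_{z\in\mathcal Z}z^T(d+\zeta-x),\qquad\mathcal Z=\{z:\ -q_v^-\le z_v\le q_v^+,\ \ z_v-z_u\le q_{uv}\}.\tag{4.1}$$

In general $\mathcal Z$ has exponentially many extreme points.

#### 4.1.2 Results

Suppose that the network has treewidth at most $w$ and the second-stage costs are integers in $[0,C]$. By total unimodularity the extreme points of $\mathcal Z$ are integral. So Assumption 1 holds with $S=(2C+1)^{w+1}$. For fixed $w$ and $C$, Theorem 3.2 gives a polynomial-size SDP in the following two cases:

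- The demands are uncorrelated, with arbitrary means and variances. This covers, for example, the long chain of flexible plants and products, whose network is a cycle.
- The network is a path, and the demands along it are stationary and autoregressive of fixed order $k$, with a bounded ratio $\rho$ between the largest and smallest values of the spectral density.

For arbitrary real costs, suppose that every arc has a reverse arc. Suppose also that the two costs on each link, and the two costs $q_v^\pm$ at each node, are within a fixed factor $\kappa$ of each other. Then $-\mathcal Z\subseteq\kappa\mathcal Z$. On networks of bounded treewidth, Theorem 3.3 applies when the demands are driven by uncorrelated factors, of which a fixed number are common to all nodes and each of the others affects one node.

### 4.2 Transshipment on planar networks

Planar networks have unbounded treewidth, but Baker's layering [3] reduces them to the previous case.

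**Corollary 4.1** *Fix $C$ and $\varepsilon>0$. Consider (1.1) with recourse (4.1) on a planar network. Suppose that $\Sigma$ is diagonal, all second-stage costs are integers in $[1,C]$, and $c^Tx\ge0$ on $\mathcal X$. Then a decision whose cost is at most $1+\varepsilon$ times the optimum, plus $2^{-s}$, can be found in time polynomial in the input length and $s$.*

**Proof.** Fix an integer $J$. For $j=0,\dots,J-1$, let $V_j$ be the union of the breadth-first layers congruent to $j$ modulo $J$. Let $\mathcal Q_j\le\mathcal Q$ be obtained by adding to (4.1) the constraints $z_v=0$ for $v\in V_j$. Deleting $V_j$ leaves a graph of treewidth at most $3J$ [6]. So Theorem 3.2 applies to each $\mathcal Q_j\ge0$.

Given $z\in\mathcal Z$, clip $z_v$ to the interval $[-\mathrm{dist}(v,V_j),\mathrm{dist}(v,V_j)]$, where distance counts edges. The clipped vector vanishes on $V_j$. It lies in $\mathcal Z$, because the distances of adjacent nodes differ by at most $1\le q_{uv}$. Each coordinate changes by at most $C$, and it does so for fewer than $2C$ values of $j$.

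Write $u=d+\zeta-x$. Since $\mathrm{sign}(u)/2\in\mathcal Z$, we have $\|u\|_1\le2\mathcal Q$. Hence

$$\frac1J\sum_j\mathcal Q_j\ge\mathcal Q-\frac{2C^2}J\|u\|_1\ge\Big(1-\frac{4C^2}J\Big)\mathcal Q.$$

Mean-CVaR is monotone and sublinear in the cost. So the largest of the $J$ worst-case values lies between $(1-4C^2/J)F_\gamma(x)$ and $F_\gamma(x)$. Take $J$ a sufficiently large multiple of $C^2/\varepsilon$. Then minimize $c^Tx$ plus the largest of the $J$ convex functions (3.3), each built with accuracy a small multiple of $\varepsilon$. $\square$

## 5 Concluding remarks

The NP-hardness of the separation problem does not prevent arbitrarily accurate semidefinite approximation of the robust mean-CVaR problem with a full second moment constraint. Under Assumptions 1 and 2 with fixed parameters, a constant level of Lasserre's hierarchy suffices, and no fully polynomial scheme exists unless P = NP. Under the conditions of Theorem 3.3, quasi-polynomial size suffices for arbitrary costs.

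These are complexity results. The level obtained in Theorem 2.4 is far too large for computation, and we make no claim about the accuracy of low levels. We do not know whether the size in Theorem 3.3 can be made polynomial, or whether Assumption 2(b) can be removed from Theorem 3.2.

## References

[1] Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45, 753-782.

[2] Awerbuch, B. & Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 97-114.

[3] Baker, B. S. (1994). Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41, 153-180.

[4] Bertsimas, D., Doan, X. V., Natarajan, K. & Teo, C. P. (2010). Models for minimax stochastic linear optimization problems with risk aversion. *Mathematics of Operations Research*, 35, 580-602.

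[5] Bienstock, D. & Muñoz, G. (2018). LP formulations for polynomial optimization problems. *SIAM Journal on Optimization*, 28, 1121-1150.

[6] Bodlaender, H. L. (1998). A partial k-arboretum of graphs with bounded treewidth. *Theoretical Computer Science*, 209, 1-45.

[7] Bodlaender, H. L. & Hagerup, T. (1998). Parallel algorithms with optimal speedup for bounded treewidth. *SIAM Journal on Computing*, 27, 1725-1746.

[8] Bui, T. N., Chaudhuri, S., Leighton, F. T. & Sipser, M. (1987). Graph bisection algorithms with good average case behavior. *Combinatorica*, 7, 171-191.

[9] Burer, S., Natarajan, K. & Willemsen, R. (2026). On the semidefinite representability of continuous quadratic submodular minimization with applications to pricing and moment problems. arXiv:2504.03996.

[10] Chlamtáč, E., Krauthgamer, R. & Raghavendra, P. (2010). Approximating sparsest cut in graphs of bounded treewidth. arXiv:1006.3970.

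[11] Delage, E. & Ye, Y. (2010). Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Operations Research*, 58, 595-612.

[12] Frederickson, G. N. (1985). Data structures for on-line updating of minimum spanning trees, with applications. *SIAM Journal on Computing*, 14, 781-798.

[13] Grötschel, M., Lovász, L. & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer.

[14] Hanasusanto, G. A. & Kuhn, D. (2018). Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. *Operations Research*, 66, 849-869.

[15] Hanasusanto, G. A., Kuhn, D., Wallace, S. W. & Zymler, S. (2015). Distributionally robust multi-item newsvendor problems with multimodal demand distributions. *Mathematical Programming*, 152, 1-32.

[16] Lasserre, J. B. (2001). An explicit exact SDP relaxation for nonlinear 0-1 programs. In *Integer Programming and Combinatorial Optimization*, 293-303. Berlin: Springer.

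[17] Ling, A., Sun, J., Xiu, N. & Yang, X. (2017). Robust two-stage stochastic linear optimization with risk aversion. *European Journal of Operational Research*, 256, 215-229.

[18] Natarajan, K., Teo, C. P. & Zheng, Z. (2011). Mixed 0-1 linear programs under objective uncertainty: a completely positive representation. *Operations Research*, 59, 713-728.

[19] Olkin, I. & Pukelsheim, F. (1982). The distance between two random vectors with given dispersion matrices. *Linear Algebra and its Applications*, 48, 257-263.

[20] Padmanabhan, D., Natarajan, K. & Murthy, K. (2021). Exploiting partial correlations in distributionally robust optimization. *Mathematical Programming*, 186, 209-255.

[21] Zhang, S. & Zhong, S. (2025). Moment relaxations for data-driven Wasserstein distributionally robust optimization. arXiv:2505.19278.
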